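# Approximation thresholds for min–max bilevel and inverse programming problems

Claude

*Autonomous unpublished manuscript*

We study conditions for approximate global optimality in optimistic bilevel programming that can be checked in polynomial time. In the inverse problem, the leader selects from a polyhedron the costs and right-hand sides of a linear or convex quadratic program in standard form. The aim is to bring an optimal solution close to a target in the maximum norm. We solve this problem in polynomial time within the factor $1+2\tau$, where $\tau$ is an explicit number depending only on the lower-level matrices. For every rational choice of these matrices, any smaller factor is NP-hard on instances consisting of many copies of the lower-level problem. We also prove a general dichotomy for min–max problems with linearly coupled copies of one follower: under a polyhedrality or a compactness and regularity assumption, no polynomial test improves on convexifying the level sets, unless P = NP. Sharp thresholds follow for two classes of nonlinear lower-level problems and for known right-hand sides.

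*Keywords:* Bilevel programming; Inverse optimization; Global optimality conditions; Hardness of approximation

*Mathematics Subject Classifications 2020:* 90C46; 90C60; 90C31

## 1. Introduction

In a bilevel programming problem, a leader selects a parameter $x\in\mathbb R^\ell$ and a follower answers with an element of

$$\Psi(x):=\operatorname*{argmin}_y\{f(x,y):\ g(x,y)\le 0\}.\tag{1}$$

The leader then pays $F(x,y)$. We use the optimistic approach, in which the cost of $x$ is

$$\varphi(x):=\inf_y\{F(x,y):\ y\in\Psi(x)\},\qquad \inf\emptyset=+\infty .\tag{2}$$

Dempe, Dutta and Lohse [11] call for optimality conditions for such problems that are computationally tractable. Their main positive result in this direction concerns inverse linear programming, following [12]. We formulate this problem for the more general follower

$$\Psi_Q(b,c):=\operatorname*{argmin}_y\{\tfrac12y^\top Qy-c^\top y:\ Ay=b,\ y\ge0\}.\tag{3}$$

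Here $A$ is an $m\times n$ matrix of rank $m\ge0$, and $Q$ is symmetric and positive semidefinite. Given a target $z\in\mathbb R^n$ and a polyhedron $X$, the leader solves

$$\min_{b,c,y}\{\|y-z\|:\ (b,c)\in X,\ y\in\Psi_Q(b,c)\}.\tag{4}$$

Throughout, $\|\cdot\|$ is the maximum norm. Every component of $y$, including slack variables, has a target.

Fitting one model to $p$ observed decisions $z^1,\dots,z^p$ is a special case. Then $A$ and $Q$ are replaced by block diagonal matrices with $p$ equal blocks, and $X$ describes how the data of the observations depend on common unknowns. We call this an instance with *$p$ copies* of (3).

Several approaches to problems of this kind are known. The first is local. For $Q=0$ and separate equations on $b$ and $c$, it is shown in [11,12] that, under a full rank condition, the convex hull of the contingent cone is the contingent cone of one relaxed problem. Local optimality can then be tested in polynomial time. The test gives no bound on the global optimal value.

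A second approach asks for exact answers. Making a given point optimal is a classical tractable problem [1]. Buchheim and Duer [8] classify the complexity for more general target sets, where NP-hardness appears already for partly prescribed solutions. Aswani, Shen and Siddiq [3] prove NP-hardness of least squares fitting for convex followers, and give an enumeration algorithm for few parameters. For general linear bilevel programs even approximation is NP-hard [16].

A third approach replaces the distance by a convex measure of the suboptimality of $z$; see [6,19] and the survey [9]. The resulting distance can exceed the optimal one by an arbitrary factor (Example 2.2). We know of no earlier polynomial algorithm for (4) with a multiplicative guarantee independent of $X$ and $z$.

We take a fourth approach. As in [11], a union of exponentially many polyhedra is replaced by its convex hull, but we do this for the level sets of $\varphi$ instead of the contingent cone. No full rank condition at the solution is needed, and the conclusions are global. Our results are as follows.

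* Problem (4) can be solved in polynomial time within the factor $1+2\tau(A,Q)$, together with a lower bound that certifies this (Theorem 2.3). For $Q=0$, the number $\tau$ is the largest absolute value of a sum of equally signed entries in a row of a simplex tableau $A_B^{-1}A_N$.
* For **every** fixed rational pair $(A,Q)$, each smaller factor is NP-hard on instances consisting of copies of (3) (Theorem 3.2).
* Consider any follower (1) with lower semicontinuous $\varphi$, and minimize the largest cost of linearly coupled copies. Under assumption (A1) or (A2) below, the convex hull of a level set gives the exact boundary between polynomial and NP-hard tests (Theorems 2.1 and 3.1).

We also determine the thresholds for separable convex followers, for unconstrained smooth strongly convex followers with the Euclidean distance, and for (3) with known $b$.

Some of the tools have a history. Fixing a dual slack to zero because a primal variable is large goes back to Tardos [22]. Lemma 2.1 and the proof of Theorem 2.4 belong to the family of proximity and Lipschitz estimates in [10,13,15,17]; we need a form that loses nothing in the constant. Bodirsky, Jonsson and von Oertzen [7] showed that a notion of convexity governs exact solvability when semialgebraic relations are added to linear programming. Theorem 3.1 is a gap version of that principle. Its decoding by large coordinates is standard in promise constraint satisfaction [4].

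All input data are rational. Polyhedra are given by linear inequalities, possibly with auxiliary variables. To solve a problem *within the factor $\rho$* means to detect infeasibility or to find a feasible point whose value is at most $\rho$ times the optimal value. We write $e^i$ for the $i$th unit vector and $\mathbf 1_N=\sum_{i\in N}e^i$.

## 2. Optimality conditions using convexified level sets

### 2.1. The general principle

Fix a lower semicontinuous function $\varphi$ as in (2), and consider

$$\min\Big\{\max_{1\le t\le p}\varphi(x^t):\ (x^1,\dots,x^p)\in X\Big\}.\tag{5}$$

The input is the polyhedron $X\subseteq(\mathbb R^\ell)^p$, with $p$ arbitrary. Put

$$L(\alpha):=\{x:\varphi(x)\le\alpha\},\qquad \gamma(\alpha):=\sup\{\varphi(x):\ x\in\operatorname{conv}L(\alpha)\}.$$

**Definition 2.1** For $\alpha\le\beta$, the problem $\mathrm{GAP}(\alpha,\beta)$ is to distinguish instances with $X\cap L(\alpha)^p\ne\emptyset$ from instances with $X\cap L(\beta)^p=\emptyset$.

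We use one of the following assumptions.

**(A1)** $L(\alpha)$ is a nonempty finite union of rational polyhedra.

**(A2)** $\varphi$ is real-valued and continuous, and $L(\alpha)$ is nonempty, compact and equal to the closure of its interior.

By the Karush–Kuhn–Tucker (KKT) conditions, the graph of (3) is a finite union of rational polyhedra. For this follower and a rational convex piecewise linear $F$, the function $\varphi$ is therefore lower semicontinuous, and (A1) holds for each rational $\alpha$ with $L(\alpha)\neq\emptyset$.

**THEOREM 2.1** *Let $\beta\ge\alpha$. Assume either (A1) and $\beta\ge\gamma(\alpha)$, or (A2) and $\beta>\gamma(\alpha)$. Then one linear program of polynomial size either shows that (5) has no point of value at most $\alpha$, or finds a point of value at most $\beta$. In particular, $\mathrm{GAP}(\alpha,\beta)$ is solvable in polynomial time.*

*Proof* It suffices to have a rational polyhedron $P$, independent of the input, with $L(\alpha)\subseteq P\subseteq L(\beta)$. We then search for a point in $X\cap P^p$.

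Under (A1), take $P=\operatorname{cl}\operatorname{conv}L(\alpha)$. It is generated by the points and directions that generate the pieces of $L(\alpha)$, and it lies in the closed set $L(\beta)$.

Under (A2), the compact convex set $\operatorname{conv}L(\alpha)$ lies in the open set $\{\varphi<\beta\}$. Cover it by finitely many sufficiently small rational cubes that meet it, and let $P$ be their convex hull. ∎

Section 3 shows that this test cannot be improved. Before that, we compute the convex hull and the loss $\gamma$ in special cases.

### 2.2. The linear and quadratic case

Now let $x=(b,c)$ and $\varphi(b,c)=\operatorname{dist}(z,\Psi_Q(b,c))$. The data $A,Q,z$ may be part of the input.

**Definition 2.2** A set $N\subseteq\{1,\dots,n\}$ is *regular* if, for every $w\in\mathbb R^N$, the problem

$$\min_d\{d^\top Qd:\ Ad=0,\ d_N=w\}$$

has exactly one solution $d^N(w)$. We put

$$\tau(A,Q):=\max\{|d^N(w)_i|:\ N\text{ regular},\ i\notin N,\ w\in[0,1]^N\},\tag{6}$$

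with $\max\emptyset=0$.

Equivalently, $N$ is regular if the rows of $A$ and the vectors $e^i$, $i\in N$, are linearly independent and $Q$ is positive definite on

$$V_N:=\{d:\ Ad=0,\ d_N=0\}.$$

The mapping $d^N$ is linear. A feasible $d$ equals $d^N(w)$ if and only if $Qd\perp V_N$.

The complement $N$ of a basis $B$ of $A$ is always regular, with $d^N(w)_B=-A_B^{-1}A_Nw$. For $Q=0$ there are no other regular sets, which gives the description of $\tau$ in the introduction. For block diagonal data, $\tau$ is the largest of the values of the blocks. Thus it does not grow with the number of copies.

For $\varepsilon\ge0$, let $H(\varepsilon)$ be the set of all $(b,c)$ for which the linear system

$$\begin{gathered}Ay=b,\qquad y\ge0,\qquad \|y-z\|\le\varepsilon,\\ Qy-c+A^\top u=s\ge0,\qquad s_i=0\ \text{ whenever } z_i>\varepsilon\end{gathered}\tag{7}$$

has a solution $(y,u,s)$. Complementarity is not required. The following lemma describes what it costs to restore it.

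**LEMMA 2.1** *Let $Ay=b$, $y\ge0$, $Qy-c+A^\top u=s\ge0$ and $S\supseteq\{i:s_i>0\}$. Put $v_i=y_i$ for $i\in S$ and $v_i=0$ otherwise, and let*

$$W:=\operatorname{conv}\{d^N(v_N):\ N\text{ regular}\}.$$

*Then $\Psi_Q(b,c)$ contains a point of $y-W$.*

*Proof* Write $q$ for the objective function in (3). For $t\in[0,1]$ consider

$$\min_w\{q(w):\ Aw=b,\ w\ge(1-t)v\}.\tag{$P_t$}$$

The point $y$ solves $(P_0)$ with multiplier $s$, and $(P_1)$ is problem (3). Let $T$ be the set of those $t$ for which $(P_t)$ has a solution in $y-tW$. Then $0\in T$. By the KKT conditions, the pairs $(t,w)$ with $w$ solving $(P_t)$ form a finite union of polyhedra. Since $W$ is compact, $T$ is closed.

Assume that $t:=\max T<1$. Let $w\in y-tW$ solve $(P_t)$, and put $I=\{i:w_i=(1-t)v_i\}$. We will find $r\in W$ such that $w-\eta r$ solves $(P_{t+\eta})$ for small $\eta>0$. Since $tW+\eta W=(t+\eta)W$, this contradicts the choice of $t$.

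(i) *Construction of $r$.* Consider the dual linear programs

$$\max_r\{\nabla q(w)^\top r:\ Ar=0,\ r_i\le v_i\ (i\in I)\},$$

$$\min_{\lambda,u'}\{v^\top\lambda:\ \lambda=\nabla q(w)+A^\top u'\ge0,\ \lambda_i=0\ (i\notin I)\}.$$

The first has the feasible point $0$. The second is feasible because $w$ is optimal. Fix an optimal pair $(\lambda,u')$. By complementary slackness, the polyhedron

$$E:=\{r:\ Ar=0,\ r_i\le v_i\ (i\in I),\ r_i=v_i\text{ if }\lambda_i>0\}$$

is nonempty. The function $r^\top Qr$ is bounded below, so it attains its minimum on $E$ by the Frank–Wolfe theorem [14]. Among the minimizers choose $r$ such that $N_0:=\{i:r_i=v_i\}$ has the most elements.

The KKT conditions for $r$ give $u''$ and $\mu$ with

$$Qr+A^\top u''+\mu=0,\qquad \mu_i=0\ \ (i\notin I\cap N_0),\qquad \mu_i\ge0\ \text{ if }\lambda_i=0.\tag{8}$$

For small $\eta>0$, the point $w-\eta r$ is feasible for $(P_{t+\eta})$, and the bounds with index in $I\cap N_0$ are active. Moreover,

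$$\nabla q(w-\eta r)+A^\top(u'-\eta u'')=\lambda+\eta\mu .$$

The right-hand side is nonnegative for small $\eta$ and vanishes outside $I\cap N_0$. Hence $w-\eta r$ solves $(P_{t+\eta})$.

(ii) *The vector $r$ belongs to $W$.* Suppose that $0\ne h\in V_{N_0}$ and $Qh=0$. Let $\sigma$ have the least absolute value among the numbers $(v_i-r_i)/h_i$ with $h_i\ne0$. Then $r+\sigma h$ belongs to $E$, has the same objective value, and agrees with $v$ in more components than $r$ does. This is impossible. Since $Q$ is positive semidefinite, it is thus positive definite on $V_{N_0}$.

Extend the rows of $A$ by unit vectors $e^i$, $i\in N\subseteq N_0$, to a basis of the space spanned by these rows and all $e^i$, $i\in N_0$. Then $V_N=V_{N_0}$, so $N$ is regular. By (8), $Qr\perp V_N$. Therefore $r=d^N(v_N)\in W$. ∎

**THEOREM 2.2** *Let $\tau=\tau(A,Q)$. For every $z$ and every $\varepsilon\ge0$,*

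$$L(\varepsilon)\ \subseteq\ \operatorname{cl}\operatorname{conv}L(\varepsilon)=H(\varepsilon)\ \subseteq\ L\big((1+2\tau)\varepsilon\big).$$

*Proof* (i) Let $y\in\Psi_Q(b,c)$ with $\|y-z\|\le\varepsilon$, and let $(u,s)$ be KKT multipliers. If $z_i>\varepsilon$, then $y_i>0$ and so $s_i=0$. Thus the polyhedron $H(\varepsilon)$ contains $L(\varepsilon)$ and its closed convex hull.

(ii) Let $(b,c,y,u,s)$ satisfy (7), and put $S=\{i:z_i\le\varepsilon\}$. Since $z_i\ge y_i-\varepsilon\ge-\varepsilon$, we have $|z_i|\le\varepsilon$ for $i\in S$.

The point $y$ is optimal for the parameter $(b,c+s)$, which therefore lies in $L(\varepsilon)$. For $i\in S$ put $y'=y-y_ie^i$. Then $\|y'-z\|\le\varepsilon$, and $y'$ is optimal for $(Ay',Qy'-\theta e^i)$ for all $\theta\ge0$. Hence $(0,-e^i)$ is a recession direction of $\operatorname{cl}\operatorname{conv}L(\varepsilon)$. It follows that $(b,c)$ belongs to this set.

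(iii) Apply Lemma 2.1 with the same $S$. Here $0\le v_i\le2\varepsilon$ for all $i$. We obtain $y^*\in\Psi_Q(b,c)$ such that $y^*-z$ is a convex combination of vectors $y-z-d^N(v_N)$. The $i$th component of such a vector

* equals $-z_i$ if $i\in N\cap S$,
* equals $y_i-z_i$ if $i\in N\setminus S$,
* has absolute value at most $\varepsilon+2\varepsilon\tau$ if $i\notin N$, by (6).

Thus $\|y^*-z\|\le(1+2\tau)\varepsilon$. ∎

**THEOREM 2.3** *There is an algorithm, polynomial in the size of $(A,Q,z,X)$, which either detects that (4) is infeasible or returns a number $\varepsilon^*$ and a feasible point $(\bar b,\bar c,\bar y)$ with*

$$\varepsilon^*\le \mathrm{opt}\le\|\bar y-z\|\le\big(1+2\tau(A,Q)\big)\varepsilon^*,\tag{9}$$

*where $\mathrm{opt}$ is the optimal value of (4).*

*Proof* Consider the relaxed problem

$$\varepsilon^*:=\min\{\varepsilon\ge0:\ X\cap H(\varepsilon)\ne\emptyset\}.\tag{10}$$

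For each $\eta\in\{0\}\cup\{z_i:z_i>0\}$, minimize $\varepsilon$ subject to $\varepsilon\ge\eta$, $(b,c)\in X$ and (7), with the last condition of (7) replaced by "$s_i=0$ whenever $z_i>\eta$". These are at most $n+1$ linear programs. Their feasible points are feasible for (10). Conversely, a feasible point of (10) is feasible for the program with the largest $\eta\le\varepsilon$.

If all these programs are infeasible, so is (4), by Theorem 2.2. Otherwise we obtain $\varepsilon^*$ and a point $(\bar b,\bar c)\in X\cap H(\varepsilon^*)$. The set $\Psi_Q(\bar b,\bar c)$ is nonempty by Theorem 2.2. Convex quadratic programs are solvable in polynomial time [18], so we can compute an element $y'$ of it. The whole set consists of the feasible $y$ with $Qy=Qy'$ and $\bar c^\top y=\bar c^\top y'$. One more linear program finds its point $\bar y$ nearest to $z$. Now (9) follows from Theorem 2.2. ∎

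**Remark 2.1** The algorithm does not need to know $\tau$. Positive weights in the norm can be handled by scaling the variables. For the Euclidean distance, the same point is optimal within the factor $\sqrt n\,(1+2\tau)$, where $n$ is the total number of lower-level variables.

**Example 2.1** (a) If $Q=0$ and $A$ is totally unimodular, all tableau entries are $0$ or $\pm1$. Hence $\tau\le n-m$. For the transportation problem with $k\ge2$ sources and $l\ge2$ sinks, equality holds: $\tau=(k-1)(l-1)$. Indeed, for the basis formed by the first row and first column of the transportation table, $d^N(w)_{11}$ is the sum of all components of $w$.

(b) Let $m=0$, and let $Q$ be positive definite with nonpositive off-diagonal entries and nonnegative row sums. Then (3) is a discrete obstacle problem, and (4) is its optimal control problem with linear control constraints. If $J$ is the complement of $N$, then $d^N(w)_J=-Q_{JJ}^{-1}Q_{JN}w$. Since $Q_{JJ}^{-1}\ge0$ entrywise, the matrix $-Q_{JJ}^{-1}Q_{JN}$ is nonnegative with row sums at most one. Thus $\tau\le1$, and the global optimum is approximated within the factor $3$ on every mesh. If some row sum of $Q$ is zero, then $\tau=1$.

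**Example 2.2** Let $A=(1,1,1)$, $Q=0$, $0<\eta<1$, $b=2+\eta$ and $z=(1,1,\eta)$. Admit the costs $c=(0,-\eta^2\theta,\theta-1)$ with $\theta\in[0,1]$. The suboptimality of $z$ is $\eta^2\theta+\eta(1-\theta)$, which is smallest at $\theta=1$. There the distance is at least $1$, whereas $\theta=0$ gives the distance $\eta$. Minimizing suboptimality thus loses the unbounded factor $1/\eta$. Theorem 2.3 guarantees the factor $5$.

### 2.3. Two nonlinear cases

First consider the separable problem

$$\min_y\Big\{\sum_{i=1}^nf_i(y_i)-c^\top y:\ Ay=b,\ y_i\in Y_i\Big\}.\tag{11}$$

Each $Y_i$ is a closed interval, and each $f_i$ is continuously differentiable on $\mathbb R$ and convex on $Y_i$. Let $\varphi(b,c)$ be the distance from $z$ to the solution set. Let $\bar\tau(A)$ be the largest sum of absolute values in a row of a tableau $A_B^{-1}A_N$.

Put $J_i=Y_i\cap[z_i-\varepsilon,z_i+\varepsilon]$. If some $J_i$ is empty, so is $L(\varepsilon)$. Otherwise let $D_i$ be the interval $[f_i'(\min J_i),f_i'(\max J_i)]$, modified as follows. Its left end is replaced by $-\infty$ if $J_i$ contains the left end point of $Y_i$, and its right end by $+\infty$ if $J_i$ contains the right end point of $Y_i$. Thus $D_i$ consists of the slopes $a$ for which $f_i(t)-at$ attains its minimum over $Y_i$ at a point of $J_i$.

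**THEOREM 2.4** *If $\varphi(b,c)\le\varepsilon$, then the linear system*

$$Ay=b,\qquad y_i\in J_i,\qquad (c-A^\top u)_i\in D_i\qquad(i=1,\dots,n)\tag{12}$$

*is solvable. If (12) is solvable, then $\varphi(b,c)\le(1+2\bar\tau(A))\varepsilon$.*

*Proof* The first assertion follows from the KKT conditions, which are necessary because the constraints are linear.

Let $(y,u)$ solve (12). Choose $y_i'\in J_i$ minimizing $h_i(t):=f_i(t)-(c-A^\top u)_it$ over $Y_i$. On the feasible set of (11), the objective function differs from $\sum_ih_i$ by a constant. For each basis $B$, let $\Delta^B$ be the corresponding basic solution of $A\Delta=A(y-y')$. Let $W$ be the convex hull of these vectors.

Take any feasible point $y'+\Delta$ of (11). The solutions of $A\Delta'=A(y-y')$ in a closed orthant containing $\Delta$ form a pointed polyhedron whose vertices are basic solutions. Hence $\Delta=\Delta^0+r$, where $\Delta^0\in W$, $Ar=0$, and both vectors lie in this orthant. Each $\Delta^0_i$ is then between $0$ and $\Delta_i$. So $y'+\Delta^0$ is feasible, and by convexity it is at least as good as $y'+\Delta$.

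Since $y$ is feasible and $W$ is compact, (11) has an optimal solution in $y'+W$. Finally, with $N$ the complement of $B$,

$$(y'+\Delta^B)_N=y'_N,\qquad (y'+\Delta^B)_B=y_B+A_B^{-1}A_N(y-y')_N .$$

As $\|y-y'\|\le2\varepsilon$, all these points are within $(1+2\bar\tau(A))\varepsilon$ of $z$. ∎

System (12) is jointly linear in $(b,c,y,u)$. For rational $\varepsilon$, rational intervals and polynomials $f_i$ given by their lists of rational coefficients, it can be solved together with $(b,c)\in X$ in polynomial time. For flows in a connected network, the tableau rows correspond to the inclusion-minimal cuts. The factor is then $2k-1$, where $k$ is the largest number of arcs in such a cut, whatever the convex arc costs are.

In the second case, the follower minimizes $f(y)-x^\top y$ over $\mathbb R^n$. The function $f$ is strongly convex with modulus $\mu$ and has a $\Lambda$-Lipschitz gradient, both in the Euclidean norm, where $0<\mu<\Lambda$. We take $\varphi(x)=\|(\nabla f)^{-1}(x)-z\|_2$. Since $\nabla f$ is a homeomorphism of $\mathbb R^n$, (A2) holds at each level $\varepsilon>0$.

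**THEOREM 2.5** *In this case $\gamma(\varepsilon)\le\rho\varepsilon$, where*

$$\rho=\frac{\Lambda+\mu}{2\sqrt{\Lambda\mu}}.$$

*For all $0<\mu<\Lambda$, equality holds for some $f$, $z$ and $\varepsilon$ with $n=2$.*

*Proof* (i) Let $\|\bar y-z\|_2>\rho\varepsilon$ and $\|y-z\|_2\le\varepsilon$. Put $d=\bar y-y$ and $h=\nabla f(\bar y)-\nabla f(y)$. By [20, Theorem 2.1.12] and the inequality of arithmetic and geometric means,

$$h^\top d\ge\frac{\Lambda\mu\|d\|_2^2+\|h\|_2^2}{\Lambda+\mu}\ge\frac{\|h\|_2\|d\|_2}{\rho}.$$

The angle between $h$ and $d$ is thus at most $\arccos(1/\rho)$, as in Kantorovich's inequality. The angle between $d$ and $\bar y-z$ is less than $\arcsin(1/\rho)$. Hence $h^\top(\bar y-z)>0$ for every such $y$. This shows $\nabla f(\bar y)\notin\operatorname{conv}L(\varepsilon)$.

(ii) Choose $\vartheta\in(0,\pi/4)$ with $\tan\vartheta=\sqrt{\mu/\Lambda}$. Let $C=\{y:|y_2|\le y_1\tan\vartheta\}$ and

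$$f(y)=\tfrac{\mu}{2}\|y\|_2^2+\tfrac{\Lambda-\mu}{2}\min_{y'\in C}\|y-y'\|_2^2 .$$

At $y^\pm=(\cos2\vartheta,\pm\sin2\vartheta)$, the first component of $\nabla f$ is $\mu\cos^2\vartheta-\Lambda\sin^2\vartheta=0$. By symmetry, $\nabla f(y^+)+\nabla f(y^-)=0$. Both points have distance $\varepsilon=\tan2\vartheta$ from $z=(1/\cos2\vartheta,0)$. So $0\in\operatorname{conv}L(\varepsilon)$. Since $\nabla f(0)=0$, we get $\varphi(0)=\varepsilon/\sin2\vartheta=\rho\varepsilon$. ∎

### 2.4. The case of a known right-hand side

We return to (3), now with a fixed nonempty set $K=\{y:Ay=b,\ y\ge0\}$. Only the costs are selected. Put $\varphi_z(c)=\operatorname{dist}(z,\Psi_Q(b,c))$ and

$$\delta_i:=\operatorname{dist}(z,\{y\in K:\ y_i=0\})\in[0,+\infty].$$

Like the index set $I^0$ in [11, Remark 2.2], these numbers are found by one linear program per index. Let $H_z(\varepsilon)$ be the set of all $c$ for which (7) is solvable when its last condition is replaced by "$s_i=0$ whenever $\delta_i>\varepsilon$". Define

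$$\rho(K,Q):=\sup\{\varphi_z(c)/\varepsilon:\ z\in\mathbb Q^n,\ 0<\varepsilon\in\mathbb Q,\ c\in H_z(\varepsilon)\}.$$

**THEOREM 2.6** *We have $H_z(\varepsilon)=\operatorname{cl}\operatorname{conv}\{c:\varphi_z(c)\le\varepsilon\}$ and $\rho(K,Q)\le1+2\tau(A,Q)$. Problem (4) with any number of copies of this follower can be solved in polynomial time within the factor $\rho(K,Q)$.*

*Proof* If $y\in K$, $\|y-z\|\le\varepsilon$ and $\delta_i>\varepsilon$, then $y_i>0$. So part (i) of the proof of Theorem 2.2 applies. In part (ii), for $\delta_i\le\varepsilon$, take as $y'$ any point of $K$ with $y_i'=0$ and $\|y'-z\|\le\varepsilon$. This proves the formula for $H_z(\varepsilon)$.

Since $\delta_i\ge z_i$, we have $\{b\}\times H_z(\varepsilon)\subseteq H(\varepsilon)$. This gives the bound on $\rho(K,Q)$.

Now run the algorithm of Theorem 2.3 with the numbers $\delta_i$ of all copies in place of the $z_i$ in the conditions on $s$, using only finite values as thresholds $\eta$. It returns a rational lower bound $\varepsilon^*$ and costs $c^t\in H_{z^t}(\varepsilon^*)$. If $\varepsilon^*>0$, the definition of $\rho(K,Q)$ gives the result. If $\varepsilon^*=0$, the value found is zero by Theorem 2.2. ∎

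**Example 2.3** For the unit simplex $K\subset\mathbb R^n$, $n\ge2$, we have $\rho(K,0)=2n-3$.

To see this, let $c\in H_z(\varepsilon)$ and $S=\{i:c_i<\max_jc_j\}$. Then $|S|\le n-1$, and $|z_i|\le\delta_i\le\varepsilon$ on $S$. If $S$ is empty, $\varphi_z(c)\le\varepsilon$. Otherwise take $y\in K$ within $\varepsilon$ of $z$ that vanishes at one index of $S$. Its mass on $S$ is at most $2(n-2)\varepsilon$. Moving this mass to one index outside $S$ gives an optimal solution within $(2n-3)\varepsilon$ of $z$.

For equality take $\varepsilon=1/(2n)$, $z=(\varepsilon,\dots,\varepsilon,1-(2n-3)\varepsilon)$ and $c=e^n$. For $j<n$, the point of $K$ with $y_j=0$ and $y_i=2\varepsilon$ for the other $i<n$ shows $\delta_j\le\varepsilon$. Thus $c\in H_z(\varepsilon)$, and the only optimal solution is $e^n$.

## 3. Sharpness of the conditions using gap reductions

We use two known hardness results.

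**Label cover** [2,21]. An instance is a bipartite graph with vertex classes $U$ and $V$, in which all vertices of $U$ have the same positive degree. Each edge $uv$ carries a map $\pi_{uv}:\{1,\dots,q\}\to\{1,\dots,q\}$. A labelling $\sigma$ of the vertices satisfies this edge if $\pi_{uv}(\sigma(u))=\sigma(v)$. For every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish the following cases: some labelling satisfies all edges, or every labelling satisfies at most the fraction $\eta$ of them.

**Set cover** [5]. For every $\delta\in(0,1)$, given sets $S_1,\dots,S_p$ and an integer $k\ge1$, it is NP-hard to distinguish the following cases: at most $k$ of the sets cover their union, or every cover uses more than $k/\delta$ sets.

**LEMMA 3.1** *Fix $\delta>0$ and points $a^1,\dots,a^k\in\mathbb Q^\ell$, not necessarily distinct, with mean $\bar a$. For polytopes $X\subseteq(\operatorname{conv}\{a^1,\dots,a^k\})^p$, it is NP-hard to distinguish the following cases.*

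(a) *Some point of $X$ has blocks $x^t=a^{j(t)}$, where each index $j$ occurs $p/k$ times.*

(b) *Every point of $X$ satisfies $\frac1p\sum_t\|x^t-\bar a\|_2^2\le\delta$.*

*Proof* Let $D=\max_j\|a^j-\bar a\|_2$, and choose $\theta\in(0,1)$ with $2\theta D^2\le\delta$. Take a label cover instance for $\eta=\theta^2$. For each vertex $w$ introduce a probability vector $\xi_w\in\mathbb R^q$, subject to

$$\xi_{v,j}=\sum_{i:\ \pi_{uv}(i)=j}\xi_{u,i}\qquad\text{for all edges }uv\text{ and all }j.\tag{13}$$

For each $u\in U$ and each $\omega\in\{1,\dots,k\}^q$ introduce the block

$$x^{u,\omega}=\sum_{i=1}^q\xi_{u,i}\,a^{\omega_i}.$$

These relations define $X$, with $p=|U|k^q$. The size is polynomial because $k$ and $q$ are constants.

If $\sigma$ satisfies all edges, take $\xi_w=e^{\sigma(w)}$. This gives case (a).

Now suppose that every labelling satisfies at most the fraction $\theta^2$ of the edges, and let $\xi$ be feasible. Call $u\in U$ heavy if $\xi_{u,i}\ge\theta$ for some $i$, and give it such a label. Give each $v\in V$ a label chosen uniformly from the at most $1/\theta$ labels with $\xi_{v,j}\ge\theta$, if there are any. Label the remaining vertices arbitrarily. By (13), each edge at a heavy vertex is satisfied with probability at least $\theta$. Hence the fraction of heavy vertices in $U$ is at most $\theta$.

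For uniformly random $\omega$, the vectors $a^{\omega_i}-\bar a$ are independent with mean zero. If $u$ is not heavy, it follows that

$$\mathbb E_\omega\|x^{u,\omega}-\bar a\|_2^2\le D^2\sum_i\xi_{u,i}^2\le\theta D^2 .$$

For heavy $u$ this mean is at most $D^2$. The mean over all blocks is therefore at most $2\theta D^2$, which gives case (b). ∎

**THEOREM 3.1** *Let $\varphi$ be lower semicontinuous, and assume (A1) or (A2). Then $\mathrm{GAP}(\alpha,\beta)$ is NP-hard whenever $\alpha\le\beta<\gamma(\alpha)$.*

*Proof* Some point of $\operatorname{conv}L(\alpha)$ lies outside the closed set $L(\beta)$. Under either assumption, rational points are dense in $L(\alpha)$. Approximating both the points and the weights, we find rational points $a^1,\dots,a^k\in L(\alpha)$, with repetitions, whose mean $\bar a$ is not in $L(\beta)$.

Choose $\delta>0$ such that the closed Euclidean ball of radius $\sqrt\delta$ around $\bar a$ misses $L(\beta)$, and apply Lemma 3.1. In case (a), $X$ meets $L(\alpha)^p$. In case (b), every point of $X$ has a block in this ball, so $X$ misses $L(\beta)^p$. ∎

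For problem (4) we give a direct reduction. It shows that the constant of Theorem 2.3 is exact. For $Q=0$ it also keeps the constraints on $b$ and on $c$ separate, as they are in [11,12].

**THEOREM 3.2** *Fix any rational pair $(A,Q)$ as in (3), and let $1\le\rho<1+2\tau(A,Q)$. For instances of (4) consisting of copies of this follower, it is NP-hard to distinguish $\mathrm{opt}\le1$ from $\mathrm{opt}>\rho$. If $Q=0$, this holds even when $X$ is the product of a polyhedron of right-hand sides and a polyhedron of costs.*

*Proof* (i) *One copy.* By assumption, $\tau=\tau(A,Q)>0$. Since $d^N$ is linear, the maximum in (6) is attained at some $N$, $i\notin N$ and $w\in\{0,1\}^N$. Put $d=d^N(w)$, and extend $w$ by zeros to $\mathbb R^n$. There are rational $u$ and $\mu$ with $Qd+A^\top u+\mu=0$, where $\mu$ vanishes outside $N$.

Let $\sigma=-\operatorname{sign}d_i$ and $\theta_0=1+2\|\mu\|$. Let $y^0$ be zero on $N$ and equal to $1+2\|d\|$ elsewhere. For $\xi\in[0,1]$ and $\theta\ge0$ define

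$$z=y^0+\mathbf 1_N,\qquad y(\xi)=y^0+\xi(2w+\sigma e^i),$$

$$b(\xi)=Ay(\xi),\qquad c(\xi,\theta)=Qy(\xi)-\theta\mathbf 1_N .$$

Then $y(\xi)\ge0$ and $\|y(\xi)-z\|\le1$. If $\xi=0$ or $\theta=0$, the point $y(\xi)$ satisfies the KKT conditions with $s=\theta\mathbf 1_N$. Hence

$$\varphi\big(b(\xi),c(\xi,\theta)\big)\le1\qquad\text{if }\xi\theta=0.\tag{14}$$

Now let $\theta\ge\theta_0$ and $y^*=y(\xi)-2\xi d$. This point is feasible and vanishes on $N$. Further,

$$Qy^*-c(\xi,\theta)-2\xi A^\top u=\theta\mathbf 1_N+2\xi\mu=:s,$$

where $s$ is positive on $N$ and zero elsewhere. For a feasible point $y^*+h$ we have $Ah=0$ and $h_N\ge0$, and the objective value exceeds that of $y^*$ by $s^\top h+\frac12h^\top Qh\ge0$. Equality forces $h\in V_N$ and $h^\top Qh=0$, so $h=0$. Thus $y^*$ is the only optimal solution. Since $y_i^*-z_i=\xi\sigma(1+2\tau)$, we obtain

$$\varphi\big(b(\xi),c(\xi,\theta)\big)\ge\xi(1+2\tau)\qquad\text{if }\theta\ge\theta_0.\tag{15}$$

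(ii) *The reduction.* Choose $\delta\in(0,1)$ with $(1-\delta)(1+2\tau)>\rho$, and take a set cover instance $S_1,\dots,S_p$, $k$, where we may assume $k\le p$. Use $p$ copies with target $z$ and parameters $\big(b(\xi_t),c(\xi_t,\theta_t)\big)$, subject to

$$0\le\xi_t\le1,\qquad \sum_t(1-\xi_t)\le k,\tag{16}$$

$$\theta_t\ge0,\qquad \sum_{t:\ j\in S_t}\theta_t\ge p\theta_0\quad\text{for each element }j.\tag{17}$$

Suppose there is a cover with at most $k$ sets. Put $(\xi_t,\theta_t)=(0,p\theta_0)$ for its members and $(\xi_t,\theta_t)=(1,0)$ otherwise. By (14), $\mathrm{opt}\le1$.

Suppose every cover has more than $k/\delta$ sets. By (17), the indices with $\theta_t\ge\theta_0$ form a cover. By (16), one of them satisfies $1-\xi_t<\delta$. Hence (15) gives $\mathrm{opt}\ge(1-\delta)(1+2\tau)>\rho$.

If $Q=0$, the costs do not depend on $\xi$, so $X$ is a product. ∎

**COROLLARY 3.1** *Assume $\mathrm P\ne\mathrm{NP}$. For each rational pair $(A,Q)$, the smallest constant factor attainable in polynomial time for (4), with arbitrarily many copies of (3), is exactly $1+2\tau(A,Q)$. In particular, this problem is polynomially solvable if and only if $\tau(A,Q)=0$.*

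*Proof* Combine Theorems 2.3 and 3.2, using that $\tau$ does not change under taking copies. ∎

The corollary includes positive definite $Q$. The hardness is therefore not caused by ties in the lower level.

**Remark 3.1** In [11], the parameters are restricted by equations only. For $Q=0$, our instances can be put into this form without changing $\tau$. For each inequality in (16), with slack $\nu$, add a variable $y'\ge0$ with the equation $y'=\nu/p$, cost $0$ and target $0$. For each inequality in (17), with slack $\nu$, add a zero column with cost coefficient $c'=-\nu$ and target $0$. Solvability of the lower level now forces (16) and (17), and the new variables can be kept within distance $1$ of their targets. So $\xi$ and $\theta$ may be left free, and $b$ and $c$ range over two affine subspaces.

**Remark 3.2** The reduction remains polynomial for the following growing blocks, with $Q=0$ and $\delta=1/2$. Let $n$ be the total number of variables. The block $A=(1,\dots,1)$ of length $p^r$, with $r$ fixed, has $\tau=p^r-1$ and gives $n=p^{r+1}$. Hence, for totally unimodular matrices, the factor $n^{1-\eta}$ is NP-hard for every $\eta\in(0,1)$, while $2n+1$ is attainable. The block $A=(1,4^p)$ shows that for general matrices even the factor $2^n$ is NP-hard.

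**COROLLARY 3.2** *The other conditions of Section 2 are sharp in the following sense.*

(a) *For each rational $K$ and $Q$ as in Section 2.4, every factor in $[1,\rho(K,Q))$ is NP-hard for copies of that follower.*

(b) *For each rational $A$ there is a follower (11) for whose copies every factor in $[1,1+2\bar\tau(A))$ is NP-hard.*

(c) *For all $0<\mu<\Lambda$ there are $f,z,\varepsilon$ as in Theorem 2.5 such that $\mathrm{GAP}(\varepsilon,\rho'\varepsilon)$ is NP-hard whenever $1\le\rho'<(\Lambda+\mu)/(2\sqrt{\Lambda\mu})$.*

*Proof* (a) Let $1\le\rho'<\rho(K,Q)$. There are rational $z$ and $\varepsilon>0$ such that $H_z(\varepsilon)$ is not contained in the closed set $\{\varphi_z\le\rho'\varepsilon\}$. By Theorem 2.6, $\gamma(\varepsilon)>\rho'\varepsilon$ for $\varphi_z$. Apply Theorem 3.1 with (A1).

(b) Take a tableau row attaining $\bar\tau(A)$, and change the signs of the nonbasic columns in which it is negative. The new matrix $A'$ has $\tau(A',0)=\bar\tau(A)$. Up to these sign changes, problem (3) for $(A',0)$ is problem (11) for $A$, with $f_i=0$ and half-lines $Y_i$. Apply Theorem 3.2.

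(c) Apply Theorem 3.1 with (A2) to the example in Theorem 2.5. ∎

These results also limit optimality conditions that need only be verified, not found. If $\mathrm{opt}>(1+2\tau)\varepsilon$, then (7) is inconsistent with $(b,c)\in X$. The Farkas lemma then supplies multipliers of polynomial size that prove $\mathrm{opt}>\varepsilon$. Suppose that, for some constant $\rho<1+2\tau$, any sound system of certificates of polynomial size and verification time did the same whenever $\mathrm{opt}>\rho\varepsilon$. Theorem 3.2 would then imply NP = coNP.

Several questions remain. For the pessimistic approach, and for parameters entering the matrix $A$, we have no counterpart of the explicit hull (7). For the follower (3) with the Euclidean norm in each copy, we have no closed formula corresponding to (6).
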